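\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eqnref}[1]{Eqn.~(\ref{#1})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ps}{\Pi^{\star}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\title{Too Much Capacity in Dynamic Bertrand Duopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a firm in the continuous time Bertrand duopoly of Ledvina and Sircar always benefits from a larger lifetime capacity. Demand is linear, the goods are imperfect substitutes, and the demand noise is nondegenerate. By a Markov perfect equilibrium we mean a bounded solution of the HJB system, with mixed strategies and public randomization allowed. We show that equilibria exist for all such parameters. In every one of them, some firm would gain from destroying part of its capacity, at states where both firms are arbitrarily large. In a symmetric equilibrium this is true of both firms. Likewise, some shadow cost of scarcity must turn negative. When substitutability is small or noise is large, the equilibrium is unique and pure, and at some states both prices lie below the static Bertrand price. As the substitutability $\gamma$ tends to zero, the best capacity against an inexhaustible rival grows like an explicit multiple of $\gamma^{-3/2}$, and its advantage over unlimited capacity is smaller than any power of $\gamma$. In a deterministic example with close substitutes, that advantage exceeds fifty percent.
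\end{abstract}

\section{Introduction}

We consider two firms that sell substitutable goods and compete in price. Each has a finite lifetime capacity, which is run down by its sales, and a firm that exhausts it leaves the market to its rival. This stochastic differential game was introduced by Ledvina and Sircar \cite{LS}. They observed that, while both firms sell, prices are those of a static Bertrand game in which firm $i$ has the shadow cost
\begin{equation}\label{eq:shadow}
S_i=\frac{\partial V_i}{\partial x_i}-\gamma\frac{\partial V_i}{\partial x_j},\qquad j\neq i.
\end{equation}
Here $x_1,x_2$ are the remaining capacities, $V_1,V_2$ are the value functions, and $\gamma$ measures substitutability. Their static game has non-negative costs, and this looks like the relevant case. One expects a firm to gain from its own capacity and to lose from its rival's, so that both terms in \eqnref{eq:shadow} contribute positively. With independent goods, $\gamma=0$, each firm is a monopolist and $S_i$ is indeed positive. For which $\gamma>0$ do the expected signs persist? We show that the answer is none, whatever the (nondegenerate) noise and whichever equilibrium is played.

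That a price setter \emph{can} benefit from being small is an old idea. Gelman and Salop \cite{GS} showed that an entrant may limit its capacity so that an incumbent prefers not to undercut it. In dynamic games with homogeneous goods and a sales deadline, Dudey \cite{Dudey} and Mart\'{\i}nez-de-Alb\'eniz and Talluri \cite{MT} found that a large seller may let a small one sell out first. The closest work with differentiated goods is that of Betancourt, Horta\c{c}su, \"Ory and Williams \cite{BHOW}, again with a deadline. They identify the incentive to shift demand to a competitor, and their stage game depends on own and cross marginal values of capacity which need not have fixed signs. For resource oligopoly, Benchekroun and Long \cite{BL} showed that a uniform addition to all stocks need not benefit every firm. Our point is that, in the game of \cite{LS}, non-monotonicity requires neither close substitutes nor a particular configuration of parameters. It cannot be avoided.

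Few rigorous results are available for this game. Its existence and regularity theory is left aside in \cite{LS}, where the analysis is by expansion in $\gamma$ and by numerical solution. The Cournot counterpart is studied by Harris, Howison and Sircar \cite{HHS} and in \cite{LS12}. Later work has largely followed Chan and Sircar \cite{CS} to the mean field limit, for which Graber and Bensoussan \cite{GB} proved existence and uniqueness results. In that limit no firm can influence a rival's depletion, and the second term in \eqnref{eq:shadow} is absent. This is the term that drives our results.

Several of our tools are borrowed. Convexifying the equilibrium payoffs by public randomization follows Nowak and Raghavan \cite{NR}. That linearized Nash systems may have non-real eigenvalues is known from Bressan and Shen \cite{BS}, where it is a source of ill-posedness. That non-real decay rates exclude monotone profiles is familiar from travelling waves \cite{AW}. The difficulty here is that we have a system of PDEs with no comparison principle, whose solutions are not known in advance to converge at large capacities. We show that monotonicity would itself force convergence, and would allow the PDEs to be averaged into an ODE.

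In Section \ref{sec:static}, we analyze the static game with marginal values of either sign. Section \ref{sec:dynamic} gives existence for the dynamic game and the main result, Theorem \ref{thm:main}. In Section \ref{sec:optimal}, we prove uniqueness for weak competition or strong noise, locate the best capacity for small $\gamma$, and measure the effect in a deterministic example. We conclude in Section \ref{sec:conclusion}.

\section{Static Game with Capacity Values}\label{sec:static}

\subsection{System of Demand}

The linear model of \cite{LS} has inverse demands $p_i=\alpha-\beta q_i-\gamma q_j$, volatilities $\sigma_i$ and discount rate $r$. We choose units in which $\alpha=\beta=r=1$. Thus our $\gamma$ and $\sigma_i$ stand for the original $\gamma/\beta$ and $\sigma_i\beta\sqrt r/\alpha$. Throughout, $\{i,j\}=\{1,2\}$, and $0<\gamma<1$ except where we use $\gamma=0$ as a limiting case. The actual demands of \cite{LS} are
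\[
D_i(p)=\max\{0,\min\{d_i(p),1-p_i\}\},\qquad d_i(p)=\frac{1-\gamma-p_i+\gamma p_j}{1-\gamma^2}.
\]
All prices $p_i\ge1$ have the same effect, so we take $p\in[0,1]^2$. The identity $d_i+\gamma d_j=1-p_i$ shows that $D=d$ when $d_1,d_2\ge0$, and that $0\le 1-p_i-D_i\le\gamma$ everywhere.

Let $P$ be a $2\times2$ matrix with rows $P_1,P_2$. Its entry $P_{ik}$ is the marginal value to firm $i$ of firm $k$'s capacity. We denote by $\Gamma(P)$ the price game with payoffs
\[
h_i(p)=p_iD_i(p)-P_{i1}D_1(p)-P_{i2}D_2(p).
\]

\subsection{Nash Equilibrium}

The payoffs need not be quasi-concave, so we allow mixed strategies. Let $\HH(P)\subset\R^2$ be the convex hull of the set of Nash equilibrium payoffs of $\Gamma(P)$. The payoffs are continuous and the strategy sets compact. Hence $\HH(P)$ is nonempty \cite{Gl} and compact, and $\HH$ is locally bounded with closed graph.

The monopolist's Hamiltonian is $H_M(z)=\max_{0\le p\le1}(1-p)(p-z)$. It is $C^1$, with $-1\le H_M'\le0$, $H_M(0)=1/4$, and $H_M=0$ on $[1,\infty)$. Comparing $h_i$ with $(1-p_i)(p_i-P_{ii})$ and maximizing over $p_i$ gives
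\begin{equation}\label{eq:nearmon}
|\eta_i-H_M(P_{ii})|\le\gamma(1+|P_{ii}|)+|P_{ij}|\qquad\text{for all }\eta\in\HH(P).
\end{equation}

When both demands are positive, $h_i=d_i\,(p_i-S_i)-(1-p_j)P_{ij}$, where $S_i=P_{ii}-\gamma P_{ij}$. The first-order conditions $p_i-S_i=(1-\gamma^2)d_i$ then give
\begin{equation}\label{eq:prices}
p_i=p^\star+\frac{2S_i+\gamma S_j}{4-\gamma^2}.
\end{equation}
Here and below,
\[
p^\star=\frac{1-\gamma}{2-\gamma},\qquad q^\star=\frac1{(1+\gamma)(2-\gamma)},\qquad \Ps=p^\star q^\star
\]
are the price, demand and profit of the static Bertrand game with zero costs. We also write $\Ps$ for the pair $(\Ps,\Ps)$. Let $H_i(P)$ be the value of $p_id_i-P_{i1}d_1-P_{i2}d_2$ at the prices (\ref{eq:prices}). At $(p^\star,p^\star)$, the derivatives of $p_id_i$ in $p_i$ and $p_j$ are $0$ and $\gamma q^\star$. Therefore
\begin{equation}\label{eq:H}
H_i(P)=\Ps-q^\star(P_{i1}+P_{i2})+\kappa(2S_j+\gamma S_i)+Q_i(P),\qquad \kappa=\frac{\gamma q^\star}{4-\gamma^2},
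\end{equation}
where $Q_i$ is a quadratic form. We call $(\gamma,P)$ \emph{interior} if \eqnref{eq:prices} is the only equilibrium of $\Gamma(P)$, pure or mixed, and gives both firms positive demand. In that case $\HH(P)=\{H(P)\}$.

\begin{lemma}\label{lem:interior}
Suppose that $P=0$, or that $\gamma=0$ and $|P_{11}|,|P_{22}|<1$. Then all points of $[0,1)\times\R^{2\times2}$ sufficiently close to $(\gamma,P)$ are interior.
\end{lemma}

\begin{proof}
We first show that at $(\gamma,P)$ itself the equilibrium is unique and pure, lies in $(0,1)^2$, has positive demands, and consists of unique best replies. For $\gamma=0$ this holds because $(1+P_{ii})/2$ is a strictly dominant price.

Let $P=0$ and $\gamma>0$. Then $h_i=\max\{0,\phi\}$, where $\phi=\min\{p_id_i,\,p_i(1-p_i)\}$. Given an equilibrium, let $[\underline p,\overline p]$ be the smallest interval containing both supports. Equilibrium profits are positive, because the price $(1-\gamma)/2$ always sells.

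Suppose that $\overline p>p^\star$. For $p_i$ near $\overline p$ and every $p_j\le\overline p$, the branch $p_id_i$ is strictly decreasing in $p_i$. If $\overline p>1/2$, so is the other branch. If $\overline p\le1/2$, then $d_j>0$ and the other branch is not used. So a slightly lower price does strictly better than $\overline p$, a contradiction. Suppose next that $\underline p<p^\star$. Just above $\underline p$, both branches are non-negative and strictly increasing for every $p_j\ge\underline p$, which is again a contradiction. Hence both firms charge $p^\star$. This is the unique best reply to $p^\star$ because $h_i\le\max\{0,p_id_i\}$.

Now let the parameters converge to $(\gamma,P)$. Any corresponding equilibria converge weakly to the one just found, so each firm's expected payoff converges uniformly in its own price. All best replies therefore lie eventually in a small neighborhood of the limiting prices. There both demands are positive and $h_i$ is strictly concave in $p_i$. So the equilibria are pure and satisfy the first-order conditions.
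\end{proof}

Every $\eta\in\HH(P)$ satisfies $|\eta_i|\le\frac14+|P_{i1}|+|P_{i2}|$. Using Lemma \ref{lem:interior} for small $P$, we obtain a constant $C=C(\gamma)$ such that
\begin{equation}\label{eq:lip}
|\eta_i-\Ps|\le C(|P_1|+|P_2|)\qquad\text{for all }P\text{ and all }\eta\in\HH(P).
\end{equation}

\subsection{Discussion of the Static Game}

Suppose that only Firm 2's capacity matters, so that $P_i=(0,z_i)$. Then $S_1=-\gamma z_1$ and $S_2=z_2$, and \eqnref{eq:H} reads
\begin{equation}\label{eq:M}
H=\Ps+(M-q^\star I)z+O(|z|^2),\qquad M=\kappa\begin{pmatrix}-\gamma^2&2\\-2\gamma&\gamma\end{pmatrix}.
\end{equation}
The eigenvalues of $M$ are $\mu$ and $\bar\mu$, where
\begin{equation}\label{eq:mu}
\mu=\frac\kappa2\Big(\gamma(1-\gamma)-\ii\sqrt{16\gamma-\gamma^2(1+\gamma)^2}\Big).
\end{equation}
For every $0<\gamma<1$ we have $\im\mu<0$ and $\re\mu<q^\star$.

The opposite signs off the diagonal of $M$ have a simple interpretation. If Firm 2 values its capacity more, it raises its price, which helps Firm 1. If Firm 1 values Firm 2's capacity more, it cuts its price to slow Firm 2's sales, which hurts Firm 2. This negative feedback makes the values overshoot. With quantities as controls, Firm 1 could not affect Firm 2's current sales. Then $z_1$ would enter neither firm's choice, and the matrix would be triangular, with real eigenvalues.

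\section{Differential Game}\label{sec:dynamic}

While both firms are in business, the capacities follow
\[
dx_i=-D_i(p)\,dt+\sigma_i\,dW_i,\qquad i=1,2,
\]
and firm $i$ maximizes the expected integral of $e^{-t}p_iD_i$ over its lifetime. Except in Section \ref{sec:det}, we assume $\sigma_1,\sigma_2>0$, and that the Brownian motions have correlation $\rho\in(-1,1)$. We write $\Sigma$ for the covariance matrix, $\varsigma^2$ for its least eigenvalue, $\partial_k=\partial/\partial x_k$, and
\[
\LL=\tfrac12\sigma_1^2\partial_1^2+\rho\sigma_1\sigma_2\partial_1\partial_2+\tfrac12\sigma_2^2\partial_2^2 .
\]

\subsection{Markov Perfect Equilibria}

The monopoly value $m_i$ of firm $i$ is the bounded, non-negative solution of
\[
\tfrac12\sigma_i^2m_i''+H_M(m_i')=m_i,\qquad m_i(0)=0.
\]
We check in Appendix \ref{app:estimates} that
\begin{equation}\label{eq:monopoly}
0<m_i'\le m_i'(0)<1,\qquad m_i(\infty)=\tfrac14,\qquad m_i'(\infty)=0.
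\end{equation}
The game is played on the quadrant $(0,\infty)^2$. We shall also need the half-plane $\R\times(0,\infty)$, where Firm 1 is inexhaustible, and the plane, where both are. On each of these domains $\Omega$, put $m(x)=(m_1(x_1),m_2(x_2))$, with $m_i$ replaced by $1/4$ if $x_i$ ranges over $\R$.

\begin{define}\label{def:eq}
A (Markov perfect) \textbf{equilibrium} on $\Omega$ is a bounded pair $V=(V_1,V_2)$ of functions in $C(\overline\Omega)\cap W^{2,4}_{\rm loc}(\Omega)$ such that
\begin{equation}\label{eq:HJB}
V-\LL V\in\HH(\nabla V)\quad\text{a.e. in }\Omega,\qquad V=m\quad\text{on }\partial\Omega.
\end{equation}
On the quadrant, it is \textbf{symmetric} if $V_2(x_1,x_2)=V_1(x_2,x_1)$.
\end{define}

Such a $V$ is $C^1$ in $\Omega$. The definition includes every bounded classical solution of the HJB system of \cite{LS} with the actual demands, and it does not require both firms to sell. It has the usual strategic meaning. Select measurably, at each state, a public lottery over equilibria of $\Gamma(\nabla V)$ with mean payoff $V-\LL V$, and average the drift and the profit accordingly. Then the It\^o--Krylov formula \cite[Section 2.10]{Kr} shows that $V_i$ is firm $i$'s payoff and that no deviation earns more.

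The next two results are proved in Appendices \ref{app:estimates} and \ref{app:existence}.

\begin{lemma}\label{lem:est}
Let $\Omega\subset\R^2$ be open and convex, and let $u\in C(\overline\Omega)\cap W^{2,4}_{\rm loc}(\Omega)$ be bounded and vanish on $\partial\Omega$. If $|u-\LL u|\le b_0|\nabla u|+F$ a.e., for constants $b_0,F\ge0$, then $|u|\le F$. If $b_0\le3$, then also $|\nabla u|\le KF$. The constant $K$ depends only on $\varsigma$, and $K\to0$ as $\varsigma\to\infty$.
\end{lemma}

\begin{prop}\label{prop:exist}\leavevmode
\begin{enumerate}
\item There is an equilibrium on the quadrant. If $\sigma_1=\sigma_2$, there is a symmetric one.
\item Every equilibrium, on any of the three domains, satisfies
\begin{equation}\label{eq:apriori}
|V_i-m_i|\le2\gamma,\qquad|\nabla(V_i-m_i)|\le2K\gamma .
\end{equation}
\item Consider a sequence of translates of an equilibrium whose domains equal or exhaust the half-plane or the plane. A subsequence converges to an equilibrium on that domain, in $C^1_{\rm loc}$ and locally uniformly up to the boundary.
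\end{enumerate}
\end{prop}

\subsection{Failure of Monotonicity}

We begin with a rigidity property of the game between two inexhaustible firms.

\begin{lemma}\label{lem:liouville}
Let $e_1,e_2\in\R^2$ be linearly independent. If $V$ is an equilibrium on the plane with $e_1\cdot\nabla V_1\ge0$ and $e_2\cdot\nabla V_2\ge0$, then $V\equiv\Ps$.
\end{lemma}

\begin{proof}
Put $w=V-\Ps$. Suppose first that both directional derivatives vanish identically. Then there are linear coordinates $(t_1,t_2)$ in which $w_i$ depends only on $t_i$. By \eqnref{eq:lip},
\[
|w_1-\LL w_1|\le C|\nabla w_1|+C|\nabla w_2|\qquad\text{a.e.}
\]
Only the last term depends on $t_2$. It is continuous, and its infimum is zero because $w_2$ is bounded. So it may be dropped, and Lemma \ref{lem:est} with $F=0$ gives $w_1=0$. Similarly $w_2=0$.

Suppose next only that $e_1\cdot\nabla V_1\equiv0$. Since $V_2$ is bounded and monotone along $e_2$, every limit of the translates $V(\cdot\pm ne_2)$ falls under the first case. Thus $V_2$ tends to $\Ps$ at both ends of each line parallel to $e_2$. By monotonicity $V_2\equiv\Ps$, and the first case applies to $V$ itself.

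In general, every limit of $V(\cdot\pm ne_1)$ falls under the second case. As before, this gives $V_1\equiv\Ps$, and the second case applies to $V$.
\end{proof}

Let $\epsilon=\sigma_2^2/2$, and let $\lambda_\pm$ be the roots of
\begin{equation}\label{eq:char}
\epsilon\lambda^2+(\mu-q^\star)\lambda-1=0.
\end{equation}
Neither is real, since $\mu$ is not. Their product is negative and their sum has positive real part, so we can label them with $\re\lambda_-<0<\re\lambda_+$.

\begin{lemma}\label{lem:ode}
Let $y:[s_0,\infty)\to\R^2$ be $C^2$ and satisfy
\[
|\epsilon y''+(M-q^\star I)y'-y|\le\delta(s)\,(|y|+|y'|),\qquad\text{where }\delta(s)\to0\text{ as }s\to\infty .
\]
If one component of $y$ does not change sign, then $y(s)=0$ for all large $s$.
\end{lemma}

\begin{proof}
The vector $Y=(y,y')$ satisfies $|Y'|\le C|Y|$ for large $s$. If it is not eventually zero, then by Gronwall's inequality it is eventually nonzero, and the functions $Y(n+\cdot)/|Y(n)|$ are locally bounded and equicontinuous. A limit of them gives a nonzero solution $z$ of $\epsilon z''+(M-q^\star I)z'-z=0$ on $\R$, with a component $z_k$ that does not change sign.

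Let $\xi$ be an eigenvector of $M$ for $\mu$. It is not a multiple of a real vector, so $\xi_k\neq0$ and we may write $z=\re(\zeta\xi)$ for a unique complex function $\zeta$. Then $\epsilon\zeta''+(\mu-q^\star)\zeta'-\zeta=0$, and so
\[
z_k(s)=\re\big[\xi_k(c_+e^{\lambda_+s}+c_-e^{\lambda_-s})\big].
\]
If $c_+\ne0$, the first term dominates for large $s$ and $z_k$ changes sign. If $c_+=0$, then $c_-\neq0$ and again $z_k$ changes sign. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0<\gamma<1$, $\sigma_1,\sigma_2>0$ and $|\rho|<1$, and let $V$ be any equilibrium on the quadrant. For any linearly independent $e_1,e_2\in\R^2$ and any $R>0$, there is a state in $(R,\infty)^2$ at which
\[
e_1\cdot\nabla V_1<0\qquad\text{or}\qquad e_2\cdot\nabla V_2<0 .
\]
\end{theorem}

\begin{proof}
Suppose instead that $e_i\cdot\nabla V_i\ge0$ on $(R,\infty)^2$ for $i=1,2$.

\emph{Step 1: convergence.} By Proposition \ref{prop:exist}(iii) and Lemma \ref{lem:liouville}, $V\to\Ps$ and $\nabla V\to0$ as $\min(x_1,x_2)\to\infty$. Let $\Ps+w$ be an equilibrium on the half-plane obtained as a limit of $V(x_1+n,x_2)$. Then $w$ and $\nabla w$ tend to zero as $x_2\to\infty$, uniformly in $x_1$. After increasing $R$, Lemma \ref{lem:interior} gives
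\begin{equation}\label{eq:poly}
w-\LL w=H(\nabla w)-\Ps
\end{equation}
for $x_2>R$. By the interior $W^{2,4}$ and Schauder estimates \cite[Chapters 6 and 9]{GT}, the $C^{2,1/2}$ norm of $w$ on unit discs also tends to zero as $x_2\to\infty$, uniformly in $x_1$. For $s\ge R+2$, let $\delta(s)>0$ bound $|\nabla w_i|$ and the norm of the Hessian of $w_i$ on $\{x_2\ge s-1\}$, for $i=1,2$. We can arrange that $\delta(s)\to0$.

\emph{Step 2: the quadratic terms.} If $e_i$ is parallel to the $x_1$-axis, then $w_i$ is independent of $x_1$ for $x_2>R$, because it is a limit of translates of a bounded monotone function. In this case
\begin{equation}\label{eq:quadA}
|\nabla w_i|^2\le\delta(x_2)\,|\partial_2w_i| .
\end{equation}
Otherwise $w_i$ is monotone along lines on which $x_2\to\infty$, and it tends to zero along them. So it does not change sign on $\{x_2>R\}$. In this case we have Glaeser's inequality \cite{Glaeser},
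\begin{equation}\label{eq:quadB}
|\nabla w_i|^2\le2\delta(x_2)\,|w_i| .
\end{equation}
Indeed, if $w_i\ge0$, say, then a step of $-\nabla w_i/\delta$ has length at most one, and Taylor's formula gives $0\le w_i-|\nabla w_i|^2/(2\delta)$. Since $e_1$ and $e_2$ are independent, this second case occurs for at least one $i$.

\emph{Step 3: averaging.} By Arzel\`a--Ascoli, there are $T_n\to\infty$ such that
\[
y^n(s)=\frac1{T_n}\int_0^{T_n}w(x_1,s)\,dx_1
\]
converges in $C^2_{\rm loc}[R+2,\infty)$ to a function $y$. We average \eqnref{eq:poly} in the same way, using \eqnref{eq:H}. The linear terms that contain $\partial_1$ are derivatives of bounded functions, so they disappear in the limit. The remaining linear terms are those of \eqnref{eq:M}. The quadratic terms are at most $C|\nabla w|^2$. The average of $|\partial_2w_i|$ in \eqnref{eq:quadA} is $|(y_i^n)'|$, and the average of $|w_i|$ in \eqnref{eq:quadB} is $|y_i^n|$. Hence
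\[
|\epsilon y''+(M-q^\star I)y'-y|\le C\delta(s)\,(|y|+|y'|).
\]
One component of $y$ does not change sign. By Lemma \ref{lem:ode}, $y=0$ on some half-line $[s_1,\infty)$.

\emph{Step 4: return to the boundary.} In both cases of Step 2, the average of $|w_i|$ is $|y_i^n|$. So the mean of $|w|$ over $[0,T_n]\times[s_1,s_1+1]$ tends to zero. Hence there are squares $[a_n,a_n+1]\times[s_1,s_1+1]$ over which its integral tends to zero. A limit of $w(x_1+a_n,x_2)$ gives an equilibrium $\Ps+\tilde w$ on the half-plane for which $\tilde w$ vanishes on a square.

Let $O$ be the interior of the zero set of $\tilde w$, and let $x$ be a point of the open half-plane that lies in $\overline O$. Then $\nabla\tilde w(x)=0$, so by Lemma \ref{lem:interior}, $\tilde w$ solves \eqnref{eq:poly} in a disc about $x$. This is an elliptic system with polynomial nonlinearity. Its solutions are smooth by the Schauder estimates, and therefore real analytic \cite{Morrey}. So $\tilde w$ vanishes on the disc, and $x\in O$. By connectedness $\tilde w\equiv0$. But Firm 2's value is zero on $x_2=0$, so $\tilde w_2=-\Ps\ne0$ there. This contradiction proves the theorem.
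\end{proof}

\begin{cor}\label{cor:signs}
In any equilibrium on the quadrant, each of the following occurs for at least one firm $i$, along a sequence of states at which both capacities tend to infinity:
\begin{enumerate}
\item $\partial_iV_i<0$: the firm would gain from losing some of its capacity;
\item $\partial_jV_i>0$: the firm would gain if its rival had more capacity;
\item $S_i<0$: its shadow cost is negative.
\end{enumerate}
In a symmetric equilibrium, each occurs for both firms.
\end{cor}

\begin{proof}
In Theorem \ref{thm:main}, take for $e_1,e_2$ the pairs $(1,0),(0,1)$, then $(0,-1),(-1,0)$, and then $(1,-\gamma),(-\gamma,1)$.
\end{proof}

\begin{remark}
The $N$-player game of \cite[Appendix C]{LS} reduces to our duopoly once all but two firms have left. Consider any equilibrium of that game whose restrictions to these faces satisfy Definition \ref{def:eq}. Applying Corollary \ref{cor:signs} to each pair of firms shows that at most one of the $N$ firms has a value that is everywhere nondecreasing in its own capacity.
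\end{remark}

\subsection{Discussion of the Large Capacity Limit}

It is tempting to shorten the proof by assuming that two inexhaustible firms must play the static game. With little noise this is false, even for smooth pure equilibria.

\begin{prop}\label{prop:periodic}
Let $\bar\epsilon=\frac12(\sigma_1^2-2\rho\sigma_1\sigma_2+\sigma_2^2)$, and suppose that
\[
4\bar\epsilon<\chi^2,\qquad\text{where }\ \chi=\frac{\gamma}{(2-\gamma)\sqrt{4-\gamma^2}} .
\]
Then, arbitrarily close to $\Ps$, there are smooth pure equilibria on the plane that are nonconstant periodic functions of $x_1-x_2$.
\end{prop}

\begin{proof}
For $w=f(x_1-x_2)$, \eqnref{eq:poly} becomes the ODE
\[
\bar\epsilon f''+\kappa(1+\gamma)\begin{pmatrix}\gamma&-2\\2&-\gamma\end{pmatrix}f'-f=O(|f'|^2).
\]
The coefficient of $f'$ has eigenvalues $\pm\ii\chi$. So the linearization has eigenvalues $\pm\ii k_1,\pm\ii k_2$, where $0<k_1<k_2$ solve $\bar\epsilon k^2-\chi k+1=0$. Exchanging the firms shows that the ODE is reversible under the involution $(f_1,f_2,f_1',f_2')\mapsto(f_2,f_1,-f_2',-f_1')$, whose fixed space has half the dimension. The reversible Lyapunov center theorem \cite{Dev} gives a family of periodic orbits shrinking to a symmetric rest point, provided that there is a simple pair of imaginary eigenvalues of which no other eigenvalue is an integer multiple. The pair $\pm\ii k_2$ qualifies. The small orbits are pure equilibria by Lemma \ref{lem:interior}.
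\end{proof}

In these equilibria, prices respond to the difference in cumulative sales although neither firm can run out. They also show that Lemma \ref{lem:liouville} fails for $e_1=e_2=(1,1)$. The numerical parameters of \cite{LS} become $\sigma_1=\sigma_2=\rho=0.1$ in our units, and for these the condition holds whenever $\gamma\ge0.54$.

\section{Optimal Capacity}\label{sec:optimal}

Theorem \ref{thm:main} does not say where capacity becomes harmful, or by how much. We now take up these questions.

\subsection{Weak Competition or Strong Noise}

Write $\lambda_-=-a+\ii\omega$. Dividing \eqnref{eq:char} by $\lambda$ and taking imaginary parts gives
\begin{equation}\label{eq:omega}
\omega\,(\epsilon+|\lambda_-|^{-2})=-\im\mu>0 .
\end{equation}
Put $J=(M-(\re\mu)I)/\im\mu$ and $B=-aI+\omega J$. Then $J^2=-I$, so that
\begin{equation}\label{eq:rot}
e^{sB}=e^{-as}\big(I\cos\omega s+J\sin\omega s\big).
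\end{equation}

\begin{theorem}\label{thm:unique}
Suppose that either \textup{(a)} $\Sigma$ is fixed and $\gamma>0$ is sufficiently small, or \textup{(b)} $\gamma\in(0,1)$ is fixed and $\varsigma$ is sufficiently large.
\begin{enumerate}
\item The equilibrium $V$ on the quadrant is unique. It is smooth in the open quadrant, both firms always sell there, and prices are given by \eqnref{eq:prices}.
\item As $x_1\to\infty$, $V(x_1,s)$ converges uniformly in $s\ge0$ to a limit $U(s)$. This limit spirals into $\Ps$: for some $c\in\R^2\setminus\{0\}$,
\[
U(s)=\Ps+e^{sB}(c+o(1)),\qquad U'(s)=e^{sB}(Bc+o(1))\qquad\text{as }s\to\infty .
\]
\item For all large $x_1$, the function $V_2(x_1,\cdot)$ attains its maximum at a finite capacity, and this maximum exceeds $\Ps$.
\item There are states with both capacities arbitrarily large at which, simultaneously,
\[
\partial_2V_2<0<\partial_2V_1,\qquad S_1,S_2<0,\qquad p_1,p_2<p^\star .
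\]
\end{enumerate}
The corresponding statements hold with the firms exchanged.
\end{theorem}

\begin{proof}
We prove (i) on all three domains. In case (a), Eqns.~(\ref{eq:monopoly}) and (\ref{eq:apriori}) place $\nabla V$ within $O(\gamma)$ of the compact set $\mathcal C$ of diagonal matrices with $0\le P_{ii}\le m_i'(0)<1$. In case (b), Lemma \ref{lem:est} gives $|m_i'|\le K/4$, so $|\nabla V_i|\le3K$ is small. In either case Lemma \ref{lem:interior} applies at every state. Thus $V-\Ps$ solves \eqnref{eq:poly} everywhere, and is smooth.

Let $u$ be the difference of two equilibria, and $\bar P$ the mean of their gradients. Since $H$ is quadratic,
\[
u_i-\LL u_i=\nabla_{P_i}H_i(\bar P)\cdot\nabla u_i+\nabla_{P_j}H_i(\bar P)\cdot\nabla u_j .
\]
Let $L=\max_k\sup|\nabla u_k|$, which is finite. At $\gamma=0$ we have $H_i=\frac14(1-P_{ii})^2-\frac12(1-P_{jj})P_{ij}$, so $|\nabla_{P_i}H_i|\le1$ and $\nabla_{P_j}H_i=0$ on $\mathcal C$. In case (a), it follows by continuity that
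\[
|u_i-\LL u_i|\le3|\nabla u_i|+L/(2K).
\]
This also holds in case (b), where the coefficients are bounded and $K$ is small. Lemma \ref{lem:est} gives $L\le L/2$. Hence $L=0$, and the same lemma gives $u=0$.

For (ii), uniqueness implies that the equilibrium on the plane is $\Ps$, and that the one on the half-plane is a function $U(x_2)$. By Proposition \ref{prop:exist}(iii), $V(x_1,\cdot)\to U$ and $\nabla V_i(x_1,\cdot)\to(0,U_i')$ locally uniformly. It also gives $(U,U')\to(\Ps,0)$ at infinity, and $V\to\Ps$ as $\min(x_1,x_2)\to\infty$. Together these make the convergence of $V(x_1,\cdot)$ uniform.

The function $y=U-\Ps$ solves the polynomial ODE
\begin{equation}\label{eq:yode}
\epsilon y''+(M-q^\star I)y'-y=O(|y'|^2).
\end{equation}
The origin is a hyperbolic rest point of this equation, with stable subspace $\{y'=By\}$. By the stable manifold theorem \cite[Chapter 9]{Te}, there is $s_0$ such that
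\begin{equation}\label{eq:stable}
|y'-By|\le C|y|^2\qquad\text{for }s\ge s_0,
\end{equation}
and $y$ decays exponentially. Moreover $y(s_0)\ne0$. Otherwise $y'(s_0)=0$ too, and $y\equiv0$, whereas $y_2(0)=-\Ps$. By \eqnref{eq:rot}, the function $g=e^{-sB}y$ satisfies $|g'|\le C|y|\,|g|$. Since $|y|$ is integrable, $g$ has a nonzero limit $c$. This proves (ii).

By \eqnref{eq:rot}, each of $y$ and $y'$ enters every open quadrant at arbitrarily large $s$. In particular $\max U_2>\Ps=U_2(\infty)$, and (iii) follows by uniform convergence. For (iv), choose a large $s$ with $y_2'(s)<0<y_1'(s)$, and let $x_1\to\infty$ with $x_2=s$. Then $S_1\to-\gamma y_1'(s)<0$ and $S_2\to y_2'(s)<0$, and \eqnref{eq:prices} gives the claim about prices.
\end{proof}

Thus scarcity can lower both prices. Also, a firm that could choose its initial capacity at no cost, facing a sufficiently large rival, would choose a finite amount.

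\subsection{Asymptotics for a Small Degree of Substitutability}

As $x_1\to\infty$, the best capacities in Theorem \ref{thm:unique}(iii) approach the set of maximizers of $U_2$. We now locate this set.

\begin{theorem}\label{thm:asymp}
Fix $\Sigma$ and put $\nu=\sqrt{1+8\sigma_2^2}$. Let $x^\star$ be any maximizer of $U_2$. As $\gamma\downarrow0$,
\[
x^\star\sim\frac{\pi\nu(1+\nu)}{4}\,\gamma^{-3/2},\qquad\qquad \log\big(U_2(x^\star)-\Ps\big)\sim-\pi\nu\,\gamma^{-3/2}.
\]
\end{theorem}

\begin{proof}
As $\gamma\downarrow0$, we have $q^\star\to1/2$ and $\kappa\sim\gamma/8$, so $\im\mu\sim-\gamma^{3/2}/4$ by \eqnref{eq:mu}. Also $\lambda_-\to-\ell$, where $\ell=4/(1+\nu)$ solves $\epsilon\ell^2+\ell/2=1$. Since $\epsilon+\ell^{-2}=\nu/(2\ell)$, \eqnref{eq:omega} gives
\begin{equation}\label{eq:rates}
a\to\ell,\qquad\omega\sim\frac{\ell}{2\nu}\,\gamma^{3/2}.
\end{equation}
From \eqnref{eq:M}, $J=O(\gamma^{-1/2})$, while the second row of $J$ is $O(\gamma^{1/2})$. In particular $B\to-\ell I$.

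We need the phase of the spiral. By \eqnref{eq:apriori}, $y$ converges uniformly, with its derivative, to $y^0=(0,m_2-\frac14)$. This function solves \eqnref{eq:yode} for $\gamma=0$, and the origin is hyperbolic for $\gamma=0$ as well. The local stable manifold depends smoothly on parameters, so \eqnref{eq:stable} holds with $s_0$ and $C$ independent of small $\gamma\ge0$. Increasing $s_0$ and decreasing $\gamma$, we may assume that $\|B+\ell I\|\le\ell/10$, and that $C|y|\le\ell/10$ on $[s_0,\infty)$. Then $y=O(e^{-4\ell s/5})$ and $\|e^{-sB}\|\le e^{11\ell s/10}$. Hence $(e^{-sB}y)'=O(e^{-\ell s/2})$, and
\[
e^{-sB}y(s)=c+O(e^{-\ell s/2})
\]
uniformly in $\gamma$. It follows that $c$ converges to the corresponding vector for $y^0$. That vector is nonzero by the argument in Theorem \ref{thm:unique}, so it equals $(0,-c_0)$ with $c_0>0$. The second row of \eqnref{eq:rot} now gives
\[
e^{as}y_2(s)=-c_0\cos\omega s+O(e^{-\ell s/2})+o(1)\qquad\text{as }\gamma\downarrow0,
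\]
uniformly for $s\ge s_0$.

Fix a small $\theta>0$. Choose $s_1$ large, and then $\gamma$ small, so that the error terms total at most $\frac12c_0\sin\theta$ on $[s_1,\infty)$. We may also assume that $y_2<0$ on $[0,s_1]$, because $m_2<1/4$. Then
\[
y_2<0\ \text{ if }\omega s\le\tfrac\pi2-\theta,\qquad
y_2\ge\tfrac12c_0e^{-as}\sin\theta\ \text{ if }\omega s=\tfrac\pi2+\theta,\qquad
y_2\le2c_0e^{-as}\ \text{ for all }s .
\]
Since $a/\omega\to\infty$, for small $\gamma$ both $\omega x^\star$ and $-(\omega/a)\log y_2(x^\star)$ lie within $2\theta$ of $\pi/2$. As $\theta$ is arbitrary, the result follows from \eqnref{eq:rates}.
\end{proof}

The best capacity recedes to infinity as $\gamma\downarrow0$, and the gain from holding it is smaller than every power of $\gamma$. An expansion in powers of $\gamma$ at a fixed state, of the kind used in \cite{LS}, therefore cannot detect it.

\subsection{Example: Deterministic Demand}\label{sec:det}

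For close substitutes the gain need not be small, even though both firms sell throughout. We show this without noise and with Firm 1 inexhaustible. In this setting a pure equilibrium is a bounded $C^1$ pair $U(s)$, with $U(0)=(\frac14,0)$, such that $U(s)$ is a pure Nash payoff of $\Gamma(P)$ for $P_i=(0,U_i'(s))$ and every $s>0$.

\begin{prop}\label{prop:det}
If $\gamma(2+\gamma)^2<8$, this game has a pure equilibrium in which both firms sell at every $s>0$, and $U$ spirals into $\Ps$. For $\gamma=0.93$, it satisfies $\max U_2>1.5\,\Ps$.
\end{prop}

\begin{proof}
Put $\tau=1-\gamma^2$ and $A=1-\gamma/2$, and consider
\[
(\tau q^2)'=A-z-\tau q,\qquad (z^2)'=A+\tfrac12\gamma^3-(2+\tau)z+\tau q,\qquad q(0)=z(0)=0 .
\]
Both right sides are positive at the origin. So Peano's theorem, applied to $(q^2,z^2)$, gives a solution that enters the pentagon
\[
q>0,\qquad0<z<A,\qquad z-\tau q<\gamma/2,\qquad q-z<\gamma/2 .
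\]
It can never reach the boundary again. We have $(q^2)'>0$ on the side $q=0$, $(z^2)'>0$ on the side $z=0$, and $(z^2)'\le\gamma-1$ on the side $z=A$. On the last two sides, respectively,
\begin{align*}
2qz\,(z-\tau q)'&=-\gamma(1-\gamma)\big[\gamma(1+\gamma)q^2-\gamma q+\tfrac12\big],\\
2\tau qz\,(q-z)'&=-\tfrac\gamma2\big[2\gamma q^2-\gamma(2+\gamma)q+1\big].
\end{align*}
Both brackets have negative discriminant, the second by hypothesis, so both derivatives are negative. Hence the solution exists for all $s$. Define
\[
U_1=\frac14-\frac{z^2-\tau q^2}{\gamma^2},\qquad U_2=\tau q^2,\qquad p_1=\frac12-\frac{z-\tau q}{\gamma},\qquad p_2=A-z .
\]
Then $d_2=q$ and $d_1=\frac12+(z-q)/\gamma$, so prices and demands are positive in the pentagon. Substitution gives
\[
p_1+\gamma U_1'=\tau d_1,\qquad p_2-U_2'=\tau d_2,\qquad U_i=p_id_i-qU_i' .
\]
These are the first-order conditions and the required payoffs.

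Each firm's price is therefore optimal on the interval of its prices where $d_1,d_2\ge0$. Above that interval its payoff is constant. Below it, the rival is shut out. Firm 2 then obtains $(1-p_2)(p_2-U_2')\le\max\{0,d_2\,(p_2-U_2')\}\le U_2$. Firm 1 obtains $p_1(1-p_1)$, which is increasing up to the left endpoint $\frac12-z/\gamma$ of its interval. So neither firm gains from deviating.

Let $z^\star=A-p^\star$. The function $E=\frac13\tau^2(q-q^\star)^2(2q+q^\star)+\frac13(z-z^\star)^2(2z+z^\star)$ satisfies
\[
E'=-\tau^2(q-q^\star)^2-(2+\tau)(z-z^\star)^2\le-E/C
\]
in the pentagon. Thus $(q,z)$ converges exponentially to the rest point $(q^\star,z^\star)$, without reaching it. So $y=U-\Ps$ is nonzero, and $y,y'\to0$. \eqnref{eq:M} gives $y'=(M-q^\star I)^{-1}y+O(|y|^2)$. This matrix has non-real eigenvalues, and $y$ spirals as in Theorem \ref{thm:unique}.

Finally, let $\gamma=0.93$, so that $\gamma(2+\gamma)^2<7.99$, $\tau=0.1351$ and $A=0.535$. On the ray $q=1.6z\ge0$, the equations give
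\[
\tau(q^2-2.56z^2)'>0.21-0.56z .
\]
Hence $q\ge1.6z$ until $z$ first reaches $3/8$, which it does because $z^\star>0.46$. At that point $q\ge0.6$, and $U_2/\Ps=(q/q^\star)^2\ge(0.6\times1.93\times1.07)^2>1.5$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

With linear demand and nondegenerate noise, the comparative statics of an exhaustible monopoly do not survive any amount of price competition between imperfect substitutes. Every equilibrium has states at which a firm holds too much capacity, and states at which a shadow cost is negative. A treatment of the dynamic game on its whole state space therefore needs the static game with costs of both signs. For weak competition or strong noise, the values against an inexhaustible rival form a damped spiral around the static Bertrand outcome.

Several questions remain. In an asymmetric equilibrium outside the range of Theorem \ref{thm:unique}, we have shown that at least one firm can have too much capacity, but not that both can. We do not know whether randomization is ever needed for existence. Finally, it would be of interest to determine whether the periodic equilibria of Proposition \ref{prop:periodic} arise as large capacity limits of the game on the quadrant.

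\appendix

\section{Elliptic Estimates}\label{app:estimates}

\begin{proof}[Proof of Lemma \ref{lem:est}]
The inequality can be written as $\LL u+b\cdot\nabla u-u=f$, with measurable $|b|\le b_0$ and $|f|\le F$. The substitution $x=\Sigma^{1/2}\tilde x$ keeps the domain convex, turns $\LL$ into $\frac12\Delta$, and replaces $b_0$ by $\tilde b=b_0/\varsigma$. The operator $\frac12\Delta+b\cdot\nabla-1$ satisfies the comparison principle for bounded functions. To see this, subtract a small multiple of $C+\sqrt{1+|\tilde x|^2}$, which is a supersolution for large $C$, and apply the Aleksandrov maximum principle \cite[Theorem 9.1]{GT} on large bounded subsets. Comparison with $\pm F$ gives $|u|\le F$.

Let $k=2\tilde b+2$, and let $t$ be the distance to a supporting line of the domain. Then $F(1-e^{-kt})$ is a barrier for $\pm u$. Hence $|u|\le kF\,\mathrm{dist}$, where $\mathrm{dist}$ is the distance to the boundary. On the disc of radius $d=\min\{1,\mathrm{dist}\}$ about any point, we therefore have $|u|\le2kFd$. The rescaled interior $W^{2,4}$ estimate \cite[Theorem 9.11]{GT} and the Sobolev embedding bound the gradient at the center by
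\[
C\big(d^{-1}\sup|u|+dF\big)\le C'F,
\]
where the supremum is over the disc and $C'$ depends only on an upper bound for $\tilde b$. In the original variables, we may take $K=C'/\varsigma$.
\end{proof}

\begin{proof}[Proof of \eqnref{eq:monopoly}]
The function $z=m_i'$ solves $\frac12\sigma_i^2z''+H_M'(z)z'=z$. So $z''$ has the sign of $z$ wherever $z'=0$. If $z\ne0$ and $zz'\ge0$ at some point, then $|z|$ increases from there on, which contradicts the boundedness of $m_i$. This also excludes a simple zero of $z$. A double zero would give $m_i\equiv0$, which is not a solution. Since $m_i\ge0$, we conclude that $z>0>z'$ on $[0,\infty)$. At the origin, $H_M(z(0))=-\frac12\sigma_i^2z'(0)>0$, so $z(0)<1$. Boundedness of $m_i$ gives $z(\infty)=0$, and then the equation gives $m_i(\infty)=H_M(0)=1/4$.
\end{proof}

\section{Proof of Proposition \ref{prop:exist}}\label{app:existence}

We use two observations. First, $m_i-\LL m_i=H_M(m_i')$. So Eqns.~(\ref{eq:nearmon}) and (\ref{eq:monopoly}) give, for any matrix $Z$,
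\begin{equation}\label{eq:resid}
|\eta_i-(m_i-\LL m_i)|\le2\gamma+3|Z_i|\qquad\text{for all }\eta\in\HH(\nabla m+Z).
\end{equation}
Second, the inclusion is closed under weak limits. Suppose that $P^n\to P$ boundedly and pointwise, that $\eta^n\in\HH(P^n)$ a.e., and that $\eta^n\to\eta$ weak-$*$. For each rational vector $e$, the closed graph of $\HH$ gives $\limsup e\cdot\eta^n\le\max e\cdot\HH(P)$ a.e. By Fatou's lemma, $e\cdot\eta$ satisfies the same bound. Hence $\eta\in\HH(P)$ a.e., by convexity.

Part (ii) follows from \eqnref{eq:resid} and Lemma \ref{lem:est}, applied to $V_i-m_i$. For (iii), part (ii) shows that the translates are uniformly bounded and Lipschitz, and that $\LL V$ is bounded. So they are bounded in $W^{2,4}_{\rm loc}$, and a subsequence converges as claimed. The second observation shows that the limit is an equilibrium.

For (i), let $X$ be the set of pairs $f$ of functions on the quadrant with $\|f_i\|_\infty\le2\gamma+6K\gamma$. It is convex, compact and metrizable in the weak-$*$ topology. For $f\in X$, let $u^f$ be the bounded solution of $u-\LL u=f$ with zero boundary values. It exists by exhaustion with bounded convex domains \cite[Theorem 9.30]{GT}, and is unique by Lemma \ref{lem:est}. That lemma and the interior estimates make $f\mapsto u^f$ continuous into $C^1_{\rm loc}$.

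Let $T$ project each row of a matrix onto the closed disc of radius $2K\gamma$. Let $\Phi(f)$ be the set of measurable $g$ such that
\[
g+m-\LL m\in\HH(\nabla m+T\nabla u^f)\qquad\text{a.e.}
\]
This set is convex, is nonempty by measurable selection, and lies in $X$ by \eqnref{eq:resid}. The second observation shows that $\Phi$ has closed graph. By the Kakutani--Fan--Glicksberg theorem \cite{Gl}, it has a fixed point $f$. Then $|u_i^f-\LL u_i^f|\le2\gamma+3|\nabla u_i^f|$, so $|\nabla u_i^f|\le2K\gamma$ by Lemma \ref{lem:est}. The projection therefore has no effect, and $m+u^f$ is an equilibrium.

If $\sigma_1=\sigma_2$, we restrict $X$ and $\Phi$ to pairs with $f_2(x_1,x_2)=f_1(x_2,x_1)$. The values of $\Phi$ remain nonempty, since a selection on $\{x_1>x_2\}$ extends by reflection. The fixed point is then symmetric. \hfill$\blacksquare$

{\small
\begin{thebibliography}{99}

\bibitem{AW} D.~G. Aronson and H.~F. Weinberger. Multidimensional nonlinear diffusion arising in population genetics. \emph{Advances in Mathematics}, 30:33--76, 1978.

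\bibitem{BL} H.~Benchekroun and N.~V. Long. The curse of windfall gains in a non renewable resource oligopoly. \emph{Australian Economic Papers}, 45:99--105, 2006.

\bibitem{BHOW} J.~M. Betancourt, A.~Horta\c{c}su, A.~\"Ory, and K.~R. Williams. Dynamic price competition with capacity constraints. NBER Working Paper 32673, 2024.

\bibitem{BS} A.~Bressan and W.~Shen. Semi-cooperative strategies for differential games. \emph{International Journal of Game Theory}, 32:561--593, 2004.

\bibitem{CS} P.~Chan and R.~Sircar. Bertrand and Cournot mean field games. \emph{Applied Mathematics and Optimization}, 71:533--569, 2015.

\bibitem{Dev} R.~L. Devaney. Reversible diffeomorphisms and flows. \emph{Transactions of the American Mathematical Society}, 218:89--113, 1976.

\bibitem{Dudey} M.~Dudey. Dynamic Edgeworth--Bertrand competition. \emph{Quarterly Journal of Economics}, 107:1461--1477, 1992.

\bibitem{GS} J.~R. Gelman and S.~C. Salop. Judo economics: capacity limitation and coupon competition. \emph{Bell Journal of Economics}, 14:315--325, 1983.

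\bibitem{GT} D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.

\bibitem{Glaeser} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Annales de l'Institut Fourier}, 13:203--210, 1963.

\bibitem{Gl} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3:170--174, 1952.

\bibitem{GB} P.~J. Graber and A.~Bensoussan. Existence and uniqueness of solutions for Bertrand and Cournot mean field games. \emph{Applied Mathematics and Optimization}, 77:47--71, 2018.

\bibitem{HHS} C.~Harris, S.~Howison, and R.~Sircar. Games with exhaustible resources. \emph{SIAM Journal on Applied Mathematics}, 70:2556--2581, 2010.

\bibitem{Kr} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

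\bibitem{LS} A.~Ledvina and R.~Sircar. Dynamic Bertrand oligopoly. \emph{Applied Mathematics and Optimization}, 63:11--44, 2011. arXiv:1004.1726.

\bibitem{LS12} A.~Ledvina and R.~Sircar. Oligopoly games under asymmetric costs and an application to energy production. \emph{Mathematics and Financial Economics}, 6:261--293, 2012.

\bibitem{MT} V.~Mart\'{\i}nez-de-Alb\'eniz and K.~Talluri. Dynamic price competition with fixed capacities. \emph{Management Science}, 57:1078--1093, 2011.

\bibitem{Morrey} C.~B. Morrey. On the analyticity of the solutions of analytic non-linear elliptic systems of partial differential equations. I. \emph{American Journal of Mathematics}, 80:198--218, 1958.

\bibitem{NR} A.~S. Nowak and T.~E.~S. Raghavan. Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. \emph{Mathematics of Operations Research}, 17:519--526, 1992.

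\bibitem{Te} G.~Teschl. \emph{Ordinary Differential Equations and Dynamical Systems}. American Mathematical Society, 2012.

\end{thebibliography}
}

\end{document}
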